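# Hidden Placement for Private Information Retrieval from Non-Mixing Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user wants one of $M$ messages from $N$ non-colluding databases, each of which can hold a fraction $\mu$ of the library, and no database may learn which message is wanted. The usual storage–download tradeoffs let every database know the whole placement. We ask what happens when the placement is random and known to the user, while each database knows only its own part. We treat a single retrieval from *non-mixing* storage, in which every message is encoded separately. For linear schemes we determine the optimal tradeoff for all $N$, $M$ and $\mu$. It is piecewise linear with $M$ corner points and is attained by uncoded storage. For $\frac1N<\mu<1$ it lies strictly below the curve $\sum_{k=0}^{M-1}(N\mu)^{-k}$, which carries the corner points of the hybrid scheme of Banawan, Arasli and Ulukus. The download cost of full replication is reached exactly when the total storage is at least $2-\frac1N$ times the library size. This threshold, the first and last segments of the tradeoff, and the whole tradeoff for $M\le3$ are also optimal among nonlinear non-mixing schemes.

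## I. Introduction

In private information retrieval (PIR), introduced by Chor et al. [1], a user downloads one of $M$ messages from $N$ non-colluding databases and keeps its index secret from each of them. When every database holds the full library, Sun and Jafar [2] showed that the least download per desired symbol is $1+\frac1N+\cdots+\frac1{N^{M-1}}$.

Replication is expensive, and much work has examined databases that hold only a fraction $\mu$ of the library. The optimal download cost is known for MDS coded storage [3] and for uncoded storage [4]. Coding across messages brings further gains for certain parameters [6]–[8]. However, Tian [9, Corollary 2] showed that for $N\ge3$, a zero-error scheme with the download cost of [2] needs $\mu>1-\frac1M$, whatever the storage code. In all these works the placement is public. In the decentralized setting of [10] it is random, but the converse is applied to each realization, which amounts to making it public.

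Two earlier papers are closest to this one. Banawan, Arasli and Ulukus [5] encode each row of a message with an MDS code of dimension $K$ and place it on $t$ of the databases. At $\mu=\frac{t}{KN}$, for $K\le t\le N$, this hybrid scheme meets the benchmark

$$D_{\rm b}(\mu)=1+\frac1{N\mu}+\cdots+\frac1{(N\mu)^{M-1}}.\tag{1}$$

Wei, Banawan and Ulukus [11] study fully replicated databases and a user whose cache is unknown to them. They show that this ignorance lowers the download cost. Their scheme skips the early rounds of [2], and their bounds meet at both ends of the tradeoff and for three messages. Secretly permuted storage also appears in computational single-server PIR [12], where the server does not know the meaning of its own symbols.

This paper asks what is gained when a database knows exactly what it stores, but not what the others store. We call this *hidden placement*. The question comes from the query table of [5], which, as Section III shows, is private under hidden placement but not under public placement. As in [5], the storage does not mix different messages. The user has no cache, and privacy is information-theoretic. As in [11], the guarantee covers one retrieval.

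We find the exact tradeoff for linear schemes. An optimal scheme stores each symbol either at one database or at all of them, and stops the scheme of [2] after a chosen round. A database cannot tell its two kinds of symbols apart, so the user can take all side information from the replicated ones. The main work is the converse, which allows arbitrary linear codes for the individual messages and arbitrary linear answers. It attaches a sequence of Vandermonde ranks to each answer and solves the resulting linear program. A separate entropy argument covers nonlinear schemes at low and high storage. Whether nonlinear schemes help in between, for $M\ge4$, remains open.

## II. System Model

Let $N,M\ge2$ and $\frac1N\le\mu\le1$. The messages $\mathcal W=(W_1,\dots,W_M)$ are independent and uniform on $\mathbb F_q^L$. Entropies are in $q$-ary units.

Before any request is made, a data center draws a *placement* $F=(F_1,\dots,F_N)$, where $F_n=(f_{n,1},\dots,f_{n,M})$ is a list of functions. Database $n$ is told $F_n$ and stores $Z_n=(Z_{n,1},\dots,Z_{n,M})$, where

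$$Z_{n,m}=f_{n,m}(W_m),\qquad H(Z_n|F_n)\le\mu ML.\tag{2}$$

The user is told all of $F$. To retrieve $W_\theta$, it sends a possibly randomized query $Q_n^{[\theta]}$ to database $n$. The *view* of that database is $V_n^{[\theta]}=(F_n,Q_n^{[\theta]})$. The law of $F$ does not depend on $\theta$, and $V^{[\theta]}=V_{1:N}^{[\theta]}$ is independent of $\mathcal W$. The answer $A_n^{[\theta]}$ is a fixed function of $(V_n^{[\theta]},Z_n)$. We write $A^{[\theta]}=A_{1:N}^{[\theta]}$.

Privacy requires, for all $n,\theta,\theta'$,

$$(V_n^{[\theta]},A_n^{[\theta]},\mathcal W)\sim(V_n^{[\theta']},A_n^{[\theta']},\mathcal W),\tag{3}$$

which is equivalent to $V_n^{[\theta]}\sim V_n^{[\theta']}$. Reliability requires, for all $\theta$,

$$H(W_\theta|V^{[\theta]},A^{[\theta]})\le\epsilon L,\tag{4}$$

with $\epsilon\to0$ as $L\to\infty$. The normalized download cost is

$$D=\frac1L\sum_{n=1}^N H(A_n^{[\theta]}|V_n^{[\theta]}).\tag{5}$$

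Our schemes have zero error and fixed answer lengths, so the results are unchanged if one counts downloaded symbols instead. Like the queries, the description of $F$ is not charged. In our schemes its length does not depend on $q$.

A scheme is *linear* if every $f_{n,m}$ is linear and, given the view, each answer is linear in $Z_n$. Let $D^*(\mu)$ be the infimum of the achievable costs, and let $D^*_{\rm lin}(\mu)$ be the infimum over linear schemes. A deterministic $F$ gives the usual public model.

## III. Motivating Example

The example in [5, Section V] has $N=6$, $M=2$, $\mu=\frac5{12}$ and $D=\frac75$. Each message consists of 30 rows of two symbols. The rows form six classes according to their number modulo 6, and each class is absent from one database. A database keeps one coded symbol for each of its 25 rows. The user permutes rows only within classes.

In Table I of [5], which retrieves $W_1$, database 1 is asked about

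- rows $1,4,7,10,13,16,19,22,25,28$ of $W_1$, and
- rows $1,4,7,10,2,3,5,8,9,11$ of $W_2$.

The first list meets two classes and the second meets five. The roles are exchanged when $W_2$ is wanted, so a database that knows the classes learns $\theta$. The theorem of [5] is unaffected, because one can run the scheme of [3] on each class separately with longer messages (see also [7]).

However, the class of a stored row only says which *other* database lacks it. Suppose that the data center numbers the rows of each message by an independent, uniform, secret permutation. Every database is then asked for four single symbols of each message and six sums. These involve ten distinct, uniformly random stored rows of each message, whatever $\theta$ is. The table is now private.

Moreover, over the two possible requests, each database reads only 16 rows of each message. Deleting the other nine preserves this symmetry and gives

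$$\mu=\tfrac{16}{60}=\tfrac4{15},\qquad D=\tfrac75<\tfrac{13}8=D_{\rm b}\!\left(\tfrac4{15}\right).$$

The results below give $D^*(\mu)=\max\{3-N\mu,\,1+\frac1N\}$ for $M=2$. The pruned table is therefore optimal. At the original storage $\mu=\frac5{12}$, the optimal cost is $\frac76$, the same as with full replication.

## IV. Main Results

Write $\delta=N\mu-1$ for the excess storage, and put $\nu=N-1$. For $j,J\in[M]$ define

$$\tau_j=\binom{M-1}{j-1}\nu^{j-1},\qquad T_J=\sum_{j=1}^J\tau_j,\qquad \mathbf p_j=\Big(\frac{j-1}{M-1},\frac Mj\Big).\tag{6}$$

The $J$th *corner point* is the weighted average

$$(\delta_J,D_J)=\frac1{T_J}\sum_{j=1}^J\tau_j\,\mathbf p_j.\tag{7}$$

As $J$ grows, $\delta_J$ increases strictly and $D_J$ decreases strictly. The extreme corner points are

$$(\delta_1,D_1)=(0,M),\qquad(\delta_M,D_M)=\Big(1-\frac1N,\ \sum_{k=0}^{M-1}N^{-k}\Big).$$

Let $\bar D(\delta)$ interpolate linearly between consecutive corner points, with $\bar D(\delta)=D_M$ for $\delta\ge\delta_M$.

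**Theorem 1.** *For a single retrieval from non-mixing storage with hidden placement, the optimal tradeoff of linear schemes is*

$$D^*_{\rm lin}(\mu)=\bar D(N\mu-1)$$

*for all $N,M\ge2$, all $\mu\in[\frac1N,1]$ and every field $\mathbb F_q$. Uncoded storage suffices to achieve it.*

**Theorem 2.** *In the same setting, without assuming linearity, for each $i\in\{0,\dots,M-1\}$,*

$$D^*(\mu)\ge\sum_{j=0}^{i-1}(1-j\delta)+(1-i\delta)\sum_{k=0}^{M-1-i}N^{-k}.\tag{8}$$

*Consequently $D^*(\mu)=\bar D(\delta)$ whenever $\delta\le\delta_2$ or $\delta\ge\delta_{M-1}$, and hence for all $\mu$ if $M\le3$. For every $M\ge2$, the full-replication cost $D_M$ is achievable if and only if $N\mu\ge2-\frac1N$.*

Section V gives the scheme. Section VI proves the converse of Theorem 1, and Section VII proves Theorem 2.

**Remark 1.** The benchmark (1) is beaten at every interior storage ratio. For $0<\delta\le1-\frac1N$, consider the weights $\binom{M-1}{j-1}\delta^{j-1}(1-\delta)^{M-j}$. Their ratios to $\tau_j$ are nonincreasing in $j$. The average of the $\mathbf p_j$ under these weights is therefore a convex combination of corner points. This average equals $\big(\delta,\frac{1-(1-\delta)^M}{\delta}\big)$, so memory sharing and Theorem 1 give

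$$\bar D(\delta)\le\sum_{k=0}^{M-1}(1-\delta)^k<\sum_{k=0}^{M-1}(1+\delta)^{-k}=D_{\rm b}(\mu).\tag{9}$$

For larger $\delta$ with $\mu<1$, we have $\bar D(\delta)=D_{\rm b}(1)<D_{\rm b}(\mu)$.

**Remark 2.** The points $\mathbf p_j$ lie on the graph of the convex decreasing function $M/(1+(M-1)\delta)$, so this function is a lower bound on $\bar D$. Together with (9), this shows that $\bar D(\delta)\to1/\delta$ as $M\to\infty$, for $0<\delta\le1-\frac1N$. The benchmark tends to $1+1/\delta$. In this range the limiting saving over (1) is exactly one message length.

**Remark 3.** In the range not settled by Theorem 2, nonlinear non-mixing schemes can gain at most a factor of two. Indeed, (8) gives $D^*\ge\sum_{j=0}^{M-1}(1-j\delta)^+\ge\frac12\min\{M,1/\delta\}$, and (9) gives $\bar D\le\min\{M,1/\delta\}$.

**Remark 4.** Both restrictions in the model matter. We claim no privacy if a placement is reused, since repeated queries can expose the replicated symbols. Also, storage that mixes messages can beat $\bar D$. Take $N=M=2$ and $L=4$, with secretly permuted symbols $\mathsf a_i$ and $\mathsf b_i$. Store

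$$\{\mathsf a_1,\ \mathsf b_1,\ \mathsf a_3+\mathsf b_2,\ \mathsf a_2+\mathsf b_3\}\quad\text{and}\quad\{\mathsf a_2,\ \mathsf b_2,\ \mathsf a_4+\mathsf b_1,\ \mathsf a_1+\mathsf b_4\},$$

with the two sums in random order at each database. Reading both single symbols and the appropriate sum from each gives $D=\frac32$ at $\delta=0$.

## V. Proposed Hidden Placement Scheme

The queries are the first $J$ rounds of the scheme of [2]. The new element is that the data center draws the permutations of that scheme and uses them to decide what to store.

### A. Representative Example: $N=3$, $M=3$, $\mu=\frac7{15}$

*1) Storage Phase:* Take $J=2$ and $L=15$. Let $\mathsf a_i,\mathsf b_i,\mathsf c_i$ be the symbols of the three messages after independent secret permutations. Labels 1–3 are stored everywhere. Labels 4–7, 8–11 and 12–15 are stored only at databases 1, 2 and 3, respectively. A database is told the true positions of its symbols in each message, but not their labels.

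*2) Retrieval Phase:* Table I retrieves $W_1$. Each database sees the same pattern of sums for every request, on five of its seven symbols of each message. The cost is $\frac{27}{15}=1.8$, whereas $D_{\rm b}(\frac7{15})=\frac{109}{49}\approx2.22$.

**Table I.** Queries for $N=3$, $M=3$, $\mu=\frac7{15}$, $\theta=1$.

| DB1 | DB2 | DB3 |
|---|---|---|
| $\mathsf a_1,\ \mathsf b_1,\ \mathsf c_1$ | $\mathsf a_2,\ \mathsf b_2,\ \mathsf c_2$ | $\mathsf a_3,\ \mathsf b_3,\ \mathsf c_3$ |
| $\mathsf a_4+\mathsf b_2,\ \mathsf a_5+\mathsf b_3$ | $\mathsf a_8+\mathsf b_1,\ \mathsf a_9+\mathsf b_3$ | $\mathsf a_{12}+\mathsf b_1,\ \mathsf a_{13}+\mathsf b_2$ |
| $\mathsf a_6+\mathsf c_2,\ \mathsf a_7+\mathsf c_3$ | $\mathsf a_{10}+\mathsf c_1,\ \mathsf a_{11}+\mathsf c_3$ | $\mathsf a_{14}+\mathsf c_1,\ \mathsf a_{15}+\mathsf c_2$ |
| $\mathsf b_4+\mathsf c_4,\ \mathsf b_5+\mathsf c_5$ | $\mathsf b_8+\mathsf c_8,\ \mathsf b_9+\mathsf c_9$ | $\mathsf b_{12}+\mathsf c_{12},\ \mathsf b_{13}+\mathsf c_{13}$ |

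### B. General Scheme

*1) Storage Phase:* Fix $J\in[M]$, and put

$$L=NT_J,\qquad e=\sum_{j=1}^{J-1}\binom{M-2}{j-1}\nu^{j-1}.$$

Partition the labels $[L]$ into sets $C_1,\dots,C_N$ of size $e$ and sets $P_1,\dots,P_N$ of size $T_J-e$. Let $C=\bigcup_nC_n$.

The data center draws independent uniform permutations $\pi_1,\dots,\pi_M$ of $[L]$. Database $n$ stores the symbols of $W_m$ at the positions $\pi_m(C\cup P_n)$, in increasing order of position. Thus $F_n$ reveals only these sets. The user is given the permutations. Equivalently, it samples them from their conditional law given $F$.

Each database holds $T_J+\nu e$ symbols per message. Since $\nu e=\sum_{j\le J}\frac{j-1}{M-1}\tau_j$, the excess storage is $\nu e/T_J=\delta_J$.

*2) Retrieval Phase:* A sum of *type* $S\subseteq[M]$ adds one symbol of each message in $S$. In round $j=1,\dots,J$, each database is assigned $\nu^{j-1}$ sums of each type $S$ with $|S|=j$:

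- If $j=1$ or $\theta\notin S$, all the symbols are new.
- Otherwise, take the $\nu\cdot\nu^{j-2}$ sums of type $S\setminus\{\theta\}$ assigned to the other databases, and add a new symbol of $W_\theta$ to each.

The sums at one database involve exactly $T_J$ symbols of each message, all distinct. We now label the symbols so that they are stored where they are needed.

The symbols of $W_\theta$ at different databases are distinct. Those at database $n$ receive the labels $C_n\cup P_n$.

For $m\ne\theta$, the $Ne$ symbols of $W_m$ introduced before round $J$ occur at every database, and they receive the labels $C$. The other $T_J-Ne\le|P_n|$ symbols at database $n$ occur only there, and they receive labels from $P_n$.

Each query lists its sums in a fixed order of types and names symbols by their true positions. Every desired symbol is downloaded alone or is the difference of two downloaded sums. All $NT_J=L$ desired symbols are therefore recovered, at cost

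$$\frac NL\sum_{j=1}^J\binom Mj\nu^{j-1}=D_J.$$

For each message, the view of a database consists of a subset of $[L]$ of size $T_J+\nu e$ and an ordered list of $T_J$ distinct elements of that subset. This pair is the image of a fixed pair under $\pi_m$. It is therefore uniform over all such pairs, independently across messages, for every $\theta$. This proves (3).

Finally, running such schemes independently on separate parts of the messages achieves all rational convex combinations of corner points. By continuity, $D^*(\mu)\le D^*_{\rm lin}(\mu)\le\bar D(\delta)$.

## VI. Converse for Linear Schemes

We begin with a bound that does not need linearity. Define the redundancy of message $m$ by

$$\rho_m=\sum_nH(Z_{n,m}|F)-H(Z_{1,m},\dots,Z_{N,m}|F).$$

The answers depend on $W_m$ only through $Z_{1,m},\dots,Z_{N,m}$. By (4), the last entropy is thus at least $(1-\epsilon)L$. Since $H(Z_n|F_n)=\sum_mH(Z_{n,m}|F)$, (2) gives

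$$\sum_m\rho_m\le M(\delta+\epsilon)L.\tag{10}$$

### A. Vandermonde Ranks

Extending the field does not change ranks, so we work over an extension of $\mathbb F_q$ with distinct nonzero elements $z_1,\dots,z_M$. For a family $\mathcal U=(U_1,\dots,U_M)$ of subspaces of a finite-dimensional space $X$, define

$$\Gamma_k(\mathcal U)=\Big\{\Big(\sum_mz_m^iu_m\Big)_{i=0}^{k-1}:u_m\in U_m\Big\}\subseteq X^k,\qquad\gamma_k(\mathcal U)=\dim\Gamma_k(\mathcal U).$$

Then $\gamma_0=0$ and $\gamma_1=\dim\sum_mU_m$. Once $k$ is at least the number of nonzero members, $\gamma_k=\sum_m\dim U_m$. Each $\gamma_k$ is additive under direct sums of families. We write $\mathcal U^\theta$ for $\mathcal U$ with $U_\theta$ replaced by $0$.

The $\gamma_k$ are ranks of observability matrices, and part (a) of the next lemma is standard in linear systems theory [13].

**Lemma 1.** *For every $k\ge1$:*

*(a) $\gamma_{k+1}(\mathcal U)-\gamma_k(\mathcal U)\le\gamma_k(\mathcal U)-\gamma_{k-1}(\mathcal U)$.*

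*(b) $\sum_\theta\big[\gamma_k(\mathcal U)-\gamma_k(\mathcal U^\theta)\big]\le(k+1)\gamma_k(\mathcal U)-k\gamma_{k+1}(\mathcal U)$.*

*(c) If $U_\theta=X$, then $\gamma_k(\mathcal U)=\dim X+\gamma_{k-1}(\mathcal U^\theta)$.*

*(d) Neither $\gamma_k(\mathcal U)-\gamma_k(\mathcal U^\theta)$ nor $(\gamma_1+\gamma_k-\gamma_{k+1})(\mathcal U)$ increases when $\mathcal U$ is replaced by its image under a linear map.*

*Proof.* Let $R_k\subseteq\bigoplus_mU_m$ be the kernel of the map that defines $\Gamma_k$. Then $\gamma_k=\sum_m\dim U_m-\dim R_k$.

(a) The map $(u_m)\mapsto(z_mu_m)$ sends $R_k$ into $R_{k-1}$. An element of $R_k$ is sent into $R_k$ exactly when it lies in $R_{k+1}$. Hence $R_k/R_{k+1}$ embeds in $R_{k-1}/R_k$.

(b) Let $U_m'$ be the projection of $R_k$ to $U_m$. The kernel for $\mathcal U^\theta$ is $\{u\in R_k:u_\theta=0\}$, so

$$\gamma_k(\mathcal U)-\gamma_k(\mathcal U^\theta)=\dim U_\theta-\dim U_\theta'.$$

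The family $\mathcal U'=(U'_m)$ has the same kernels $R_k$ and $R_{k+1}$ as $\mathcal U$. The left side of (b) therefore equals $\gamma_k(\mathcal U)-\gamma_k(\mathcal U')$. By (a),

$$\gamma_k(\mathcal U')\ge k\big[\gamma_{k+1}(\mathcal U')-\gamma_k(\mathcal U')\big]=k\big[\gamma_{k+1}(\mathcal U)-\gamma_k(\mathcal U)\big].$$

(c) The map $(v_i)_{i=0}^{k-1}\mapsto(v_{i+1}-z_\theta v_i)_{i=0}^{k-2}$ sends $\Gamma_k(\mathcal U)$ onto $\Gamma_{k-1}(\mathcal U^\theta)$, because $z_m\ne z_\theta$ for $m\neq\theta$. Its kernel is $\{(z_\theta^iv)_i:v\in X\}$, which lies in $\Gamma_k(\mathcal U)$.

(d) The two quantities are the dimensions of

$$\Gamma_k(\mathcal U)/\Gamma_k(\mathcal U^\theta)\qquad\text{and}\qquad\big(\Gamma_k(\mathcal U)\oplus\Gamma_1(\mathcal U)\big)/\Gamma_{k+1}(\mathcal U).$$

A linear map, applied coordinatewise, induces surjections onto the corresponding quotients for the image family. ∎

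### B. Constraints on a Linear Scheme

Fix a request $\theta$ and a realization of the views. Write $Z_{n,m}=G_{n,m}W_m$, where we may take $G_{n,m}$ to have full row rank, and write $A_n=\sum_mE_{n,m}Z_{n,m}$. Define

$$\mathcal U_n=(\operatorname{im}E_{n,m})_{m\in[M]},\qquad\mathcal U=\bigoplus_n\mathcal U_n.$$

The family $\mathcal U_n$ is a function of the view of database $n$. By (3), its law is the same for every request.

Let $L'$ be the dimension of the space of linear forms in $W_\theta$ that the answers determine. Then $\mathbb EL'=I(W_\theta;A^{[\theta]}|V^{[\theta]})\ge(1-\epsilon)L$. Let $\Phi=(\Phi_1,\dots,\Phi_N)$ be a linear map that computes a basis of these forms from the answers. It satisfies

$$\sum_n\Phi_nE_{n,m}G_{n,m}=0\qquad(m\ne\theta).\tag{11}$$

The image family $\mathcal B=\Phi\,\mathcal U=(B_m)_m$ has three properties.

1. $B_\theta$ is the whole $L'$-dimensional target space of $\Phi$.
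2. For each $n$, the family $\mathcal B^\theta$ is already the image of $\bigoplus_{n'\ne n}\mathcal U_{n'}^\theta$. Indeed, $G_{n,m}$ is onto, so (11) puts the image of $\Phi_nE_{n,m}$ inside the sum of the other $N-1$ images.
3. For $m\ne\theta$, we have $\mathbb E\dim B_m\le\rho_m$. Indeed, $B_m$ is the image of the matrix $[\Phi_1E_{1,m}\ \cdots\ \Phi_NE_{N,m}]$. This matrix has $\sum_n\operatorname{rank}G_{n,m}$ columns, and by (11) it annihilates the code formed by all stored vectors $(Z_{1,m},\dots,Z_{N,m})$.

Now let $\theta$ be uniform on $[M]$, and average over $\theta$ and the views:

$$g_k=\frac{\mathbb E\gamma_k(\mathcal U)}L,\qquad h_k=\frac{\mathbb E\gamma_k(\mathcal U^\theta)}L,\qquad r_k=\frac{\mathbb E\gamma_k(\mathcal B^\theta)}L,\qquad\kappa=\frac{\mathbb EL'}L.$$

By additivity and privacy, the conditional mean of $\gamma_k(\mathcal U^m)$ given the request does not depend on the request. Hence $h_k=\frac1{ML}\sum_m\mathbb E\gamma_k(\mathcal U^m)$. For every $k\ge1$ we obtain

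$$M(g_k-h_k)\le(k+1)g_k-kg_{k+1},\tag{12}$$

$$g_k-h_k\ge\kappa+r_{k-1}-r_k,\tag{13}$$

$$N(r_1+r_k-r_{k+1})\le\nu(h_1+h_k-h_{k+1}).\tag{14}$$

Here (12) is Lemma 1(b). Inequality (13) follows from parts (c) and (d) with property 1. Inequality (14) follows from part (d) with property 2, summed over the omitted database $n$.

Define $a_j,b_j,c_j$, for $j\in[M]$, through their partial sums:

$$\sum_{j\le k}a_j=g_1+g_k-g_{k+1},\qquad\sum_{j\le k}b_j=\kappa+r_{k-1}-r_k,\qquad\sum_{j\le k}c_j=g_k-h_k.$$

For the scheme of Section V, $La_j$ counts the downloaded $j$-term sums, and $Lb_j=Lc_j$ counts those that contain a desired symbol. The definitions extend these counts to an arbitrary linear scheme.

We have $b_1=\kappa-r_1\ge0$, and $b_j\ge0$ for $j\ge2$ by Lemma 1(a). Also $g_1=D$, $g_{M+1}=g_M$ and $r_M=r_{M-1}$. With property 3 and (10), these give

$$\sum_ja_j=D,\qquad\sum_jb_j=\kappa\ge1-\epsilon,\qquad\sum_j(j-1)b_j=r_{M-1}\le(M-1)(\delta+\epsilon).\tag{15}$$

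Since $a_j=2g_j-g_{j-1}-g_{j+1}$, we have $\sum_{j\le k}ja_j=(k+1)g_k-kg_{k+1}$. Thus (12)–(14) say that each of the sequences

$$\Big(\frac jMa_j-c_j\Big)_{j=1}^M,\qquad(c_j-b_j)_{j=1}^M,\qquad\Big(a_j-c_j+c_{j+1}-\frac N\nu b_{j+1}\Big)_{j=1}^{M-1}\tag{16}$$

has nonnegative partial sums.

### C. Solving the Linear Program

Fix $J\in[M-1]$. Let $\Lambda$ be the affine function whose graph passes through corner points $J$ and $J+1$. By (7), this graph also passes through $\mathbf p_{J+1}$. Put $\ell_j=\Lambda(\frac{j-1}{M-1})$, and let $\lambda=\ell_j-\ell_{j+1}>0$ be the common difference.

**Lemma 2.** *There are numbers $w_0,\dots,w_M$ with $w_0=w_M=0$ such that the three sequences*

$$w_j,\qquad y_j=\frac Mj(1-w_j),\qquad x_j=y_j+w_j-w_{j-1}$$

*are nonnegative and nonincreasing on $j\in[M]$, and*

$$x_j+\frac N\nu w_{j-1}\ge\ell_j\qquad(j\in[M]).\tag{17}$$

We first deduce the converse. Take the inner products of the sequences in (16) with $y$, $x$ and $w$, respectively. By Abel summation, each product is nonnegative. In their sum, every $a_j$ has coefficient $1$ and every $c_j$ has coefficient $0$. Using (15), (17) and $b_j\ge0$, we get

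$$D\ge\sum_j\Big(x_j+\frac N\nu w_{j-1}\Big)b_j\ge\sum_j\ell_jb_j\ge(1-\epsilon)\ell_1-\lambda(M-1)(\delta+\epsilon).$$

As $\epsilon\to0$, the right side tends to $\Lambda(\delta)$. Since $J$ was arbitrary, $D^*_{\rm lin}(\mu)\ge\bar D(\delta)$ for $\delta\le\delta_M$. For $\delta\ge\delta_M$, use (8) with $i=0$. This proves Theorem 1, given Lemma 2 and Section VII.

*Proof of Lemma 2.* Put $w_0=0$, put $w_j=0$ for $j>J$, and put

$$w_j=\frac\nu{\tau_{j+1}}\sum_{i=1}^j\tau_i\Big(\frac Mi-\ell_i\Big)\qquad(1\le j\le J).$$

Then $w_J=0$, because $\Lambda(\delta_J)=D_J$. Using $\tau_{j+1}=\nu\tau_j\frac{M-j}j$ and $\ell_{J+1}=\frac M{J+1}$, we obtain

$$(M-j)w_j-\frac j\nu w_{j-1}=M-j\ell_j\qquad(1\le j\le J+1).\tag{18}$$

This says that (17) holds with equality for $j\le J+1$.

We use the following minimum principle. Suppose that $d_j\xi_j\ge d_j^+\xi_{j+1}+d_j^-\xi_{j-1}$ on an interval of integers, where $d_j^\pm\ge0$ and $d_j>d_j^++d_j^-$. If $\xi\ge0$ at the two neighbors of the interval, then $\xi\ge0$ on the interval, since the inequality would fail at a negative minimum. In each application below, $j\le J-1$, so $M-j-2\ge0$.

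*Step 1: the sequence $y$.* For $1\le j\le J+1$, (18) can be rewritten as

$$(M-j)y_j-\frac{j-1}\nu y_{j-1}=M\Big(\ell_j-\frac N\nu\Big)+\frac M\nu\mathbf 1_{j=1},$$

where the term in $y_0$ is absent. Let $\eta_j=y_j-y_{j+1}$ for $j\ge1$, and let $\eta_0=0$. Combining equations $j$, $j+1$ and $j+2$ with coefficients $1,-2,1$ gives, for $1\le j\le J-1$,

$$\Big(M-j+\frac{j+1}\nu\Big)\eta_j=(M-j-2)\eta_{j+1}+\frac{j-1}\nu\eta_{j-1}+\frac M\nu\mathbf 1_{j=1}.\tag{19}$$

For $j\ge J$ we have $y_j=M/j$, so $\eta_J>0$. By the minimum principle, $y$ is nonincreasing. In particular, $y_j\ge y_M=1$ for all $j$.

*Step 2: the sequence $w$.* Let $\sigma_j=w_j-w_{j+1}$. The same combination applied to (18) gives, for $1\le j\le J-1$,

$$\Big(M-j+\frac{j+2}\nu\Big)\sigma_j=(M-j-2)\sigma_{j+1}+\frac j\nu\sigma_{j-1}+2\lambda.\tag{20}$$

If $J=1$, then $w$ is identically zero. If $J\ge2$, then (19) at $j=1$ gives

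$$\eta_1\le\eta_2+\frac{M}{\nu(M-1)+2}<\eta_2+1.$$

Hence $M\sigma_1=2y_2-y_1=y_3+\eta_2-\eta_1>0$. Since $\sigma_J=0$, the minimum principle applies to (20) on $2\le j\le J-1$. So $w$ is nonincreasing on $[M]$, and it is nonnegative because $w_M=0$.

*Step 3: the sequence $x$.* The numbers $s_j=\frac{\lambda\nu}N-\sigma_j$ satisfy (20) without the term $2\lambda$. Both $s_0=\frac{\lambda\nu}N+w_1$ and $s_J=\frac{\lambda\nu}N$ are positive. Hence $s_j\ge0$ for $0\le j\le J$. Equality in (17) now gives

$$x_j-x_{j+1}=\lambda-\frac N\nu\sigma_{j-1}=\frac N\nu s_{j-1}\ge0\qquad(1\le j\le J).$$

For $j\ge J+1$ we have $x_j=M/j$. Thus $x$ is positive and nonincreasing.

*Step 4: inequality (17) for $j>J+1$.* Here (17) reads $M/j\ge\ell_j$. The function $M/j-\ell_j$ is convex in $j$. By (18), it equals $-w_{J-1}/\nu\le0$ at $j=J$ and vanishes at $j=J+1$. It is therefore nonnegative for all larger $j$. ∎

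## VII. Converse for Arbitrary Non-Mixing Schemes

We follow the conditioning argument of [2], [11], and add a bound on the dependence among the answers. For $S\subseteq[M]$, define

$$\alpha(S)=\sum_nH(A_n^{[\theta]}|V^{[\theta]},W_{S^c}),\qquad\beta_\theta(S)=H(A^{[\theta]}|V^{[\theta]},W_{S^c}).$$

The views are independent of the messages, and $A_n^{[\theta]}$ is a function of $(V_n^{[\theta]},\mathcal W)$. So the $n$th term of $\alpha(S)$ is unchanged if $V^{[\theta]}$ is replaced by $V_n^{[\theta]}$. By (3), $\alpha(S)$ does not depend on $\theta$.

Take $S'\subseteq S$ and $\theta\notin S$, and drop the superscripts. Subadditivity and (4) give

$$\alpha(S\cup\{\theta\})\ge\beta_\theta(S\cup\{\theta\})\ge(1-\epsilon)L+\beta_\theta(S).\tag{21}$$

The answers together carry at least as much information as any one of them, so

$$\beta_\theta(S)-\beta_\theta(S')=I(A;W_{S\setminus S'}|V,W_{S^c})\ge\frac{\alpha(S)-\alpha(S')}N.\tag{22}$$

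Data processing and the non-mixing form (2) give

$$\begin{aligned}\alpha(S')-\beta_\theta(S')&=\sum_nI(A_n;A_{1:n-1}|V,W_{(S')^c})\\&\le\sum_nI(Z_n;Z_{1:n-1}|V,W_{(S')^c})=\sum_{m\in S'}\rho_m.\end{aligned}\tag{23}$$

Let $\alpha_j$ be the average of $\alpha(S)/L$ over $|S|=j$, so that $\alpha_0=0$ and $\alpha_M=D$. Combine (21)–(23), average over all triples $(S',S,\theta)$ with $|S'|=i$ and $|S|=j$, and use (10). For $0\le i\le j\le M-1$, this gives

$$\alpha_{j+1}-\alpha_i\ge1-i\delta+\frac{\alpha_j-\alpha_i}N-M\epsilon.\tag{24}$$

Summing the instances of (24) with equal indices gives

$$\alpha_i\ge\sum_{j=0}^{i-1}(1-j\delta)-O(\epsilon).$$

Fixing $i$ and iterating (24) over $j=i,\dots,M-1$ gives

$$\alpha_M-\alpha_i\ge(1-i\delta)\sum_{k=0}^{M-1-i}N^{-k}-O(\epsilon).$$

Adding these two bounds and letting $\epsilon\to0$ proves (8).

Three of the lines in (8) coincide with pieces of $\bar D$:

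- For $i=M-1$, the line is $M-\binom M2\delta$. It passes through $\mathbf p_1$ and $\mathbf p_2$, and hence through the first two corner points.
- For $i=1$, the line is $1+(1-\delta)\sum_{k=0}^{M-2}N^{-k}$. It passes through $\mathbf p_M=(1,1)$ and $(\delta_M,D_M)$. By (7), it also passes through $(\delta_{M-1},D_{M-1})$.
- For $i=0$, the line is the constant $D_M$.

Together with Section V, this gives $D^*(\mu)=\bar D(\delta)$ for $\delta\le\delta_2$ and for $\delta\ge\delta_{M-1}$. The line for $i=1$ exceeds $D_M$ whenever $\delta<1-\frac1N$, which gives the threshold and completes the proof of Theorem 2. ∎
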